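# Min-Max Problems with a Convex Minimizer and a Spherical Spin-Glass Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical mechanics predicts the values of high-dimensional min-max problems from a few order parameters. These predictions assume replica symmetry, which is doubtful once the inner maximization is glassy. This study asks what a minimizer can achieve against such an opponent. The payoff is a spherical mixed $p$-spin Hamiltonian in the maximizer's variable, plus a continuous, coercive, disorder-independent term that is convex for the minimizer and affine for the maximizer. For every finite mixture, we prove that the min-max value is asymptotically given by a convex-concave game in a Gaussian field together with a generalized TAP correction. Only two scalar parameters have to be found self-consistently. We also prove that the minimizer can find a globally near-optimal strategy with a dimension-independent number of gradient queries. As applications, we solve a bilinear game with Gaussian coupling and identify the TAP correction with the concave envelope of the Hamiltonian at a fixed point of the open ball. We show that the latter identity fails for binary spins.

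## 1 Introduction

Min-max problems describe zero-sum games, robust optimization and adversarial training. Their high-dimensional theory is well developed for convex-concave payoffs. Much less is known when the inner problem has many competing local maxima.

Ichikawa and Hukushima (2024) proposed a formalism intended to reach beyond the convex-concave case. Each player receives a temperature, and the maximizer is replicated $-\beta_{\min}/\beta_{\max}$ times. They tested this negative replica number on a bilinear game with rank-one matrices and no disorder. They then treated a generative adversarial network under a replica symmetric ansatz with three overlap parameters $q$, $\Delta$ and $\chi$.

Their bilinear game suggests a question: *what is its value if the maximizer's self-interaction $y^\top W_{yy}y$ is replaced by a spin glass?* The minimizer then chooses an external field after seeing the disorder. The Parisi formula does not apply, because it concerns fields chosen independently of the disorder. Moreover, suppressing one state promotes its competitors, so the value might be decided by a tie between several different families of states.

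This study answers the question for a spherical maximizer and a convex minimizer. One family of states suffices: those in a band around a single center $m$. All replica symmetry breaking is contained in a function of $|m|^2$ that does not depend on the minimizer. The interaction between the players is described by the two scalars $q$ and $\Delta$.

The contributions are the following.

- For any finite spherical mixture, and any continuous, coercive, disorder-independent coupling that is convex for the minimizer and affine for the maximizer, we determine the asymptotic min-max value (Theorem 2.1). No separability or smoothness is needed.
- In the same setting, a bounded number of gradient queries gives the minimizer a globally $\varepsilon$-optimal strategy (Theorem 2.2).
- We solve a bilinear game with Gaussian coupling, compute the concave envelope of the Hamiltonian at a fixed point, and show that the single-band description fails on the hypercube (Section 3).

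**Notation.** The unit sphere and closed unit ball of $\mathbb R^N$ are $\mathbb S$ and $\mathbb B$, and $|\cdot|$ is the Euclidean norm. "With high probability" means with probability tending to one as $N\to\infty$. We write $X\approx Y$ if $|X-Y|\to0$ in probability.

## 2 Formalism for Games against a Spherical Spin Glass

### 2.1 Settings

**Payoff.** Let $\xi(t)=\sum_{k\ge2}\gamma_k^2t^k$ be a nonzero polynomial. With independent standard Gaussian couplings $J$, set
$$
H(y)=\frac1{\sqrt N}\sum_k\gamma_k\sum_{i_1,\dots,i_k}J_{i_1\dots i_k}y_{i_1}\cdots y_{i_k},
$$
so that $\mathbb E H(y)H(y')=\xi(y\cdot y')/N$. We study
$$
\Omega_N=\min_{x\in\mathcal X}\max_{y\in\mathbb S}V(x,y),\qquad V(x,y)=U(x,y)+H(y). \tag{1}
$$

**Assumption A.** The set $\mathcal X$ is a nonempty closed convex subset of a Euclidean space. The function $U:\mathcal X\times\mathbb B\to\mathbb R$ is deterministic, continuous, convex in $x$ and affine in $y$. The function $x\mapsto\max_{y\in\mathbb B}U(x,y)$ has bounded sublevel sets.

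Both $\mathcal X$ and $U$ may depend on $N$ arbitrarily. A random $U$ independent of $H$ is handled by conditioning.

**Band energy.** For $u\in[0,1)$, let $\mathcal K_u$ be the set of positive, nonincreasing, concave functions on $[u,1)$. For $\ell\ge0$, define
$$
\Lambda(u,\ell)=\min_{f\in\mathcal K_u}\frac12\left[\ell f(u)+\int_u^1\Big(\xi''(t)f(t)+\frac1{f(t)}\Big)dt\right],\qquad \Lambda(1,\ell)=0. \tag{2}
$$
This is the zero-temperature Crisanti–Sommers formula for a band whose center has squared norm $u$, in a field of squared norm $\ell$. In particular, $\Lambda(q,0)$ is the zero-temperature form of the generalized TAP correction of Subag (2018).

The minimizer $f$ in (2) exists and is unique (Appendix A). We write
$$
\chi(u,\ell)=f(u),\qquad \chi(q)=\chi(q,0),\qquad \chi(1)=\xi''(1)^{-1/2}.
$$
For example, if $(\xi'')^{-1/2}$ is finite and concave on $[q,1]$, then $\chi(q)=\xi''(q)^{-1/2}$ and $\Lambda(q,0)=\int_q^1\sqrt{\xi''}$.

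**Auxiliary game.** For $\mu>0$ and $z\in\mathbb R^N$, let
$$
\Phi_\mu(z)=\min_{x\in\mathcal X}\max_{m\in\mathbb B}\Big[U(x,m)+z\cdot m-\frac\mu2|m|^2\Big]. \tag{3}
$$
This game is convex-concave and does not involve $H$. By the minimax theorem and Assumption A, it has a saddle point $(x_\mu(z),m_\mu(z))$.

The vector $m_\mu(z)$ uniquely maximizes a $\mu$-strongly concave function. Hence it is a monotone map of $z$, and
$$
|m_\mu(z)-m_{\mu'}(z')|\le\frac{|z-z'|+|\mu-\mu'|}{\mu}. \tag{4}
$$
The function $\Phi_\mu$ is $1$-Lipschitz.

### 2.2 Results

**Self-consistent equations.** Given $q\in[0,1]$ and $\Delta\in[0,\chi(q)]$, put
$$
\mu=\frac1{\chi(q)}+\Delta\,\xi''(q),\qquad z\sim\mathcal N\Big(0,\frac{\xi'(q)}N I_N\Big).
$$
The equations are
$$
\mathbb E|m_\mu(z)|^2=q,\qquad \mathbb E[z\cdot m_\mu(z)]=(\chi(q)-\Delta)\,\xi'(q). \tag{5}
$$

**Theorem 2.1.** *Under Assumption A, the equations (5) have a solution for every $N$. For any sequence $(q,\Delta)=(q_N,\Delta_N)$ satisfying them up to errors $o(1)$,*
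$$
\Omega_N-\Big[\mathbb E\,\Phi_\mu(z)+\frac{\mu q}2+\Lambda(q,0)\Big]\longrightarrow0\quad\text{in probability.} \tag{6}
$$

The parameters are named after those of Ichikawa and Hukushima (2024). Here $q$ is the squared norm of the center of the maximizer's band, $\chi(q)$ is the maximizer's susceptibility, and $\Delta$ is the part of that susceptibility cancelled by the minimizer's reaction. The proof does not use replicas.

**Theorem 2.2.** *For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,\xi)$ with the following property. Under Assumption A, a randomized algorithm that knows $\mathcal X$, $U$ and $\xi$, and evaluates $\nabla H$ at no more than $n_0$ points, returns $\hat x\in\mathcal X$ such that*
$$
\max_{y\in\mathbb S}V(\hat x,y)\le\Omega_N+\varepsilon
$$
*with high probability.*

Only queries to $H$ are counted. The other steps are Gaussian averages and solutions of (3) and (5).

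The guarantee is global, although the algorithm never solves the inner maximization. For many mixtures, a broad class of stable algorithms cannot approximately maximize $H$ itself (Huang and Sellke, 2021). Both theorems are proved in Appendix B.

## 3 Bilinear Min-Max Games

We now specialize Theorem 2.1. The proofs are in Appendix C.

**Gaussian coupling.** Take $\mathcal X=\mathbb R^{N'}$, where $N'/N\to\alpha\in(0,\infty)$, and
$$
U(x,y)=\frac\lambda2|x|^2+x^\top Wy+b\cdot y.
$$
Here $\lambda>0$, the vector $b$ is deterministic with fixed norm $b_0$, and $W$ has independent $\mathcal N(0,1/N)$ entries, independent of $H$. Let $\nu$ be the limiting Marchenko–Pastur law of $W^\top W/\lambda$, and put $\sigma_k(\mu)=\int(t+\mu)^{-k}\,d\nu(t)$.

**Corollary 3.1.** *For each $q\in[0,1]$, the equation*
$$
\mu=\frac1{\chi(q)}+\big(\chi(q)-\sigma_1(\mu)\big)\xi''(q)
$$
*has a unique solution $\mu(q)\ge1/\chi(q)$. Choose a solution of*
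$$
q=(\xi'(q)+b_0^2)\,\sigma_2(\mu_*)
$$
*as follows. If $(\xi'(1)+b_0^2)\sigma_2(\mu(1))<1$, take $q<1$ and $\mu_*=\mu(q)$. Otherwise, take $q=1$ and $\mu_*\ge\mu(1)$. Such a choice exists, and*
$$
\Omega_N\to\Lambda(q,0)+\frac12\Big[\mu_*q+(\xi'(q)+b_0^2)\,\sigma_1(\mu_*)\Big]\quad\text{in probability.}
$$

Without a minimizer, the replica symmetric phase begins at $b_0^2=\xi''(1)-\xi'(1)$ (Chen and Sen, 2017). With the minimizer, the regime $q<1$ persists up to $b_0^2=1/\sigma_2(\mu(1))-\xi'(1)$. This threshold is strictly larger, since $1/\sigma_2(\mu(1))>\mu(1)^2\ge\xi''(1)$.

**Prescribed magnetization.** Next, let the minimizer choose the field at a linear cost.

**Corollary 3.2.** *If $m_0$ is deterministic and $|m_0|^2=q$ for a fixed $q<1$, then*
$$
\min_{h\in\mathbb R^N}\max_{y\in\mathbb S}\big[H(y)+h\cdot(y-m_0)\big]\to\Lambda(q,0)\quad\text{in probability.}
$$

By duality, the left side is the largest mean of $H$ under a probability measure on $\mathbb S$ with barycenter $m_0$. This is the concave envelope of $H|_{\mathbb S}$ at $m_0$. Thus the zero-temperature Gibbs potential, defined by a Legendre transform as in Plefka (1982), agrees with the TAP correction defined through a single band.

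**Binary spins.** For $\xi(t)=t^2$, Corollary 3.2 says that the value is asymptotically the maximum of $H(y-m_0)$ on the band $(y-m_0)\cdot m_0=0$. The corresponding statement on the cube $\Sigma=\{\pm N^{-1/2}\}^N$ is false.

Let $y_+=N^{-1/2}(1,\dots,1)$ and $m_0=(1-\varepsilon)y_+$. The band of $m_0$ is the set $\Sigma_\varepsilon$ of points with $\lfloor\varepsilon N/2\rfloor$ negative coordinates.

**Proposition 3.3.** *Let $\xi(t)=t^2$. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, with high probability,*
$$
\min_{h}\max_{y\in\Sigma}\big[H(y)+h\cdot(y-m_0)\big]\ \ge\ \max_{y\in\Sigma_\varepsilon}H(y-m_0)+c\varepsilon.
$$

On the cube, therefore, the maximizer can gain by mixing distant families of states. The absence of such a gain on the sphere does not follow from convexity of the minimizer alone.

## 4 Related Work

Negative replica numbers appear in the study of partial annealing by Dotsenko, Franz and Mézard (1994). The min-max formalism of Ichikawa and Hukushima (2024) was applied to random matrix games by Ichikawa (2026), using the replica method.

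Gordon's inequality (Gordon, 1985) gives one-sided bounds for games with a Gaussian bilinear term. Matching bounds hold under convexity and concavity (Thrampoulidis et al., 2015). Bosch (2026) uses nested Gibbs measures to prove a one-sided matrix version without convexity. Chen and Mourrat (2026) determine the joint free energy of non-convex multi-species spherical models, in which all species optimize in the same direction. These results do not give the value of (1). For quadratic $H$, the inner problem can be made concave by Lagrangian duality. We know of no earlier determination of (1) for general mixtures.

Our proof uses the ground-state formula of Chen and Sen (2017), also obtained by Jagannath and Tobasco (2017), and the orthogonal near-ground states of Huang and Sellke (2023). The lower bound follows the band idea of Subag (2018) and Chen, Panchenko and Subag (2018). The construction of the center adapts the iteration of Bolthausen (2014), the root-finding stage of Sellke (2021), and the orthogonal increments of El Alaoui, Montanari and Sellke (2021). Conditioning on an iteration to bound a free energy goes back to Bolthausen (2018).

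The new step is the global upper bound at a field that depends on the disorder. Appendix B.4 reduces it to a one-dimensional potential of the type introduced by Franz and Parisi (1995). Lemma A.2 locates the maximum of that potential for every mixture.

## 5 Conclusion

We determined the min-max value for a convex minimizer coupled affinely to a spherical spin glass, and found a near-optimal minimizing strategy with boundedly many gradient queries. Two scalar parameters describe the interaction between the players, whatever replica symmetry breaking the maximizer has.

The results concern the min-max value itself. They do not cover positive temperatures or non-convex minimizers. For binary spins, Proposition 3.3 shows that a general formula must go beyond a single band.

## References

- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
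- E. Bolthausen (2018). A Morita type proof of the replica-symmetric formula for SK. arXiv:1809.07972.
- D. Bosch (2026). A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
- H.-B. Chen and J.-C. Mourrat (2026). Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.
- W.-K. Chen, D. Panchenko and E. Subag (2018). The generalized TAP free energy. arXiv:1812.05066.
- W.-K. Chen and A. Sen (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.* 350. arXiv:1512.08492.
- V. Dotsenko, S. Franz and M. Mézard (1994). Partial annealing and overfrustration in disordered systems. *J. Phys. A* 27.
- A. El Alaoui, A. Montanari and M. Sellke (2021). Optimization of mean-field spin glasses. *Ann. Probab.* 49.
- S. Franz and G. Parisi (1995). Recipes for metastable states in spin glasses. *J. Phys. I France* 5.
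- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.
- B. Huang and M. Sellke (2021). Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
- B. Huang and M. Sellke (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
- Y. Ichikawa (2026). Thermal min-max games: Unifying bounded rationality and typical-case equilibrium. arXiv:2602.14858.
- Y. Ichikawa and K. Hukushima (2024). Statistical mechanics of min-max problems. arXiv:2409.06053.
- A. Jagannath and I. Tobasco (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352.
- T. Plefka (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* 15.
- M. Sellke (2021). Optimizing mean field spin glasses with external field. arXiv:2105.03506.
- E. Subag (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
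- C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

## Appendix A. Properties of the Band Energy

Throughout the appendices, $L$ denotes constants depending only on $\xi$.

### A.1 Known results

Fix $u\in[0,1)$. Let $R$ be a centered Gaussian polynomial on $\mathbb R^N$ with covariance
$$
\mathbb ER(v)R(v')=N^{-1}\big[\xi(u+v\cdot v')-\xi(u)-\xi'(u)\,v\cdot v'\big].
$$
On the sphere $|v|^2=1-u$, this is a rescaled mixed model without a field. We use three known results, in this normalization.

**(K1)** (Chen and Sen, 2017, Theorem 1.) If $h$ is deterministic and $|h|^2=\ell$, then
$$
\max_{|v|^2=1-u}[R(v)+h\cdot v]\to\Lambda(u,\ell)
$$
in probability, and the minimum in (2) is attained. Their class of functions also requires $f(1-)>0$. Adding a small constant to $f$ shows that this does not change the minimum. The minimizer is unique by strict convexity.

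**(K2)** (Huang and Sellke, 2023, Corollary 1.7.) For fixed $k$ and $\eta>0$, with high probability there are $v^1,\dots,v^k$ on that sphere such that $R(v^i)\ge\Lambda(u,0)-\eta$ and $|v^i\cdot v^j|\le\eta$ for $i\ne j$.

**(K3)** (Huang and Sellke, 2023, Proposition 2.12, after rescaling.) With high probability, $|\nabla H|\le L$ on the ball of radius $2$.

### A.2 Basic inequalities

**Lemma A.1.**

(a) *We have $\chi(u,\ell)^2\xi''(u)\le1$ and $\chi(q)\ge\xi''(1)^{-1/2}$.*

(b) *If $q\le u<1$, then $\chi(u,\ell)\le\chi(q)$.*

(c) *The function $\Lambda$ is continuous and is nondecreasing in $\ell$. The function $q\mapsto\chi(q)$ is continuous on $[0,1]$.*

(d) *If $u'=u+a^2\le1$ and $b^2\le\ell$, then*
$$
ab+\Lambda\big(u',\ \ell-b^2+\xi'(u')-\xi'(u)\big)\le\Lambda(u,\ell).
$$

*Proof.* The function $\phi_t(c)=\xi''(t)c+1/c$ decreases up to $c=\xi''(t)^{-1/2}$ and increases afterwards.

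(a) If $f(u)>\xi''(u)^{-1/2}$, truncating $f$ at that level lowers the functional. If $\ell=0$ and $f(u)<\xi''(1)^{-1/2}$, the constant function $\xi''(1)^{-1/2}$ gives a lower value.

(b) Let $f_0$ and $f_1$ be the minimizers for $(q,0)$ and $(u,\ell)$. Suppose that $c=f_1(u)>f_0(q)$. Optimality of $f_1$, together with $\ell c\ge\ell f_0(u)$, gives
$$
\int_u^1\phi_t(f_1)\,dt\le\int_u^1\phi_t(f_0)\,dt.
$$
On $[q,u]$, part (a) gives $\phi_t(c)\le\phi_t(f_0(t))$. Thus $f_1$, extended to the left by the constant $c$, is a minimizer for $(q,0)$ different from $f_0$. This contradicts uniqueness.

(c) By (b), for $\ell'\ge\ell$,
$$
0\le\Lambda(u,\ell')-\Lambda(u,\ell)\le\chi(0)(\ell'-\ell)/2.
$$
For $u<u'$, restriction gives $\Lambda(u',\ell)\le\Lambda(u,\ell)$. Conversely, extend the minimizer for $(u',\ell)$ to the left by a constant, using the zero function if $u'=1$, and add $\sqrt{u'-u}$. This gives
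$$
\Lambda(u,\ell)\le\Lambda(u',\ell)+L(1+\ell)\sqrt{u'-u}.
$$

Continuity of $\chi$ at $1$ follows from (a). Suppose $q_i\to q<1$, and extend the corresponding minimizers by constants to $(-1,1)$. They are concave and bounded by $\chi(0)$, so every subsequence has a further subsequence converging locally uniformly. By Fatou's lemma and continuity of $\Lambda$, the limit restricts to the minimizer for $(q,0)$. Hence $\chi(q_i)\to\chi(q)$.

(d) The case $u=1$ is trivial. For $f\in\mathcal K_u$, with the convention $f(1)=0$, monotonicity gives
$$
2ab\le b^2f(u)+\int_u^{u'}\frac{dt}{f},
$$
$$
\big(\ell-b^2+\xi'(u')-\xi'(u)\big)f(u')\le(\ell-b^2)f(u)+\int_u^{u'}\xi''f\,dt.
$$
Add these inequalities, add $\int_{u'}^1\phi_t(f)\,dt$ to both sides, and minimize over $f$. ∎

### A.3 The one-dimensional potential

**Lemma A.2.** *Let $q\in(0,1]$, $\chi=\chi(q)$, $\kappa\in[0,\chi]$ and $\mu=1/\chi+(\chi-\kappa)\xi''(q)$. For $|r|\le\sqrt q$, put*
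$$
u=\frac{r^2}q,\qquad d=\xi'(r)-\xi'(q),\qquad \ell(r)=\xi'(u)-2\xi'(r)+\xi'(q)-\frac{\kappa^2d^2}q.
$$
*Then $\ell(r)\ge0$, and*
$$
F(r):=\mu r+\frac{\kappa rd}q+\Lambda(u,\ell(r))\ \le\ F(q)=\mu q+\Lambda(q,0).
$$

*Proof.* Write $s=\sqrt{\xi''(q)}$. Then $\kappa s\le\chi s\le1$ and $\xi'(q)\le qs^2$. The Cauchy–Schwarz inequality, applied to the coefficients of $\xi$, gives
$$
\xi'(r)^2\le\xi'(q)\xi'(u),\qquad \xi''(r)^2\le\xi''(q)\xi''(u).
$$
The first inequality yields $\ell(r)\ge d^2\big(1/\xi'(q)-\kappa^2/q\big)\ge0$.

For $r\ge0$, let $c=\chi(u,\ell(r))$, or $c=0$ if $u=1$. The second inequality and Lemma A.1(a) give
$$
c\,\xi''(r)\le s,\qquad c\kappa\,\xi''(r)\le1. \tag{7}
$$

*The range $0\le r\le q$.* Here $u\le q$. Extend the minimizer for $(q,0)$ to $[u,q]$ by the constant $\chi$ and use it in (2). With $t=r-q$, we obtain
$$
\begin{aligned}
F(r)-F(q)&\le\mu t+\frac{\kappa rd}q-\chi d-\frac{\chi\kappa^2d^2}{2q}+\frac{q-u}{2\chi}\\
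&=-(\chi-\kappa)(d-s^2t)-\frac{(t-\chi\kappa d)^2}{2\chi q}.
\end{aligned}
$$
This is nonpositive because $\xi'$ is convex on $[0,1]$.

*The range $q\le r\le\sqrt q$.* Let $r<\sqrt q$, and let $f$ be the minimizer for $(u,\ell(r))$. For $r'>r$ and $u'=r'^2/q$,
$$
\Lambda(u',\ell(r'))\le\frac12\Big[c\,\ell(r')+\int_{u'}^1\phi_t(f)\,dt\Big],
$$
with equality at $r'=r$. Differentiating this bound shows that the upper right Dini derivative satisfies
$$
D^+F(r)\le\mu-c\,\xi''(r)-\frac{(r-c\kappa d)\big(1-c\kappa\xi''(r)\big)}{cq}.
$$
Since $d\le\xi''(r)(r-q)$, (7) gives $r-c\kappa d\ge q$. Therefore
$$
D^+F(r)\le\mu-\frac1c-(c-\kappa)\xi''(r).
$$

If $c\ge\kappa$, the right side is at most $(1/\chi+\chi s^2)-(1/c+cs^2)$. This is nonpositive because $c\le\chi\le1/s$, by Lemma A.1(a) and (b).

If $c<\kappa$, then (7) bounds the right side by
$$
\mu-\frac1\kappa=(\chi-\kappa)\Big(s^2-\frac1{\chi\kappa}\Big)\le0.
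$$
As $F$ is continuous, it is nonincreasing on $[q,\sqrt q]$.

*Negative arguments.* We show that $F(-r)\le F(r)$ for $r>0$. Put
$$
O=\frac{\xi'(r)-\xi'(-r)}2,\qquad A=\frac{\xi'(r)+\xi'(-r)}2-\xi'(q).
$$
Then $A\ge-qs^2$ and $0\le O\le r\xi''(r)$. By (7), $cO\le sr$, and hence $r-c\kappa O\ge0$. Using the minimizer for $(u,\ell(r))$ as a trial function for $(u,\ell(-r))$ gives
$$
\begin{aligned}
\frac{F(r)-F(-r)}2&\ge\mu r-cO+\frac{\kappa A}q(r-c\kappa O)\\
&\ge(\mu-\kappa s^2)r-cO(1-\kappa^2s^2).
\end{aligned}
$$
Since $\mu\ge2s-\kappa s^2$, the last expression is at least $rs(1-\kappa s)^2\ge0$. ∎

## Appendix B. Proofs of Theorems 2.1 and 2.2

### B.1 Existence of a solution

Write $\Delta=\theta\chi(q)$, with $(q,\theta)\in[0,1]^2$, and consider
$$
\mathbb E|m_\mu(z)|^2-q\qquad\text{and}\qquad\mathbb E[z\cdot m_\mu(z)]-(1-\theta)\chi(q)\xi'(q).
$$
Both functions are continuous, by (4) and Lemma A.1(c). The first is nonnegative at $q=0$ and nonpositive at $q=1$.

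Monotonicity of $m_\mu$ and (4) give
$$
0\le\mathbb E[z\cdot m_\mu(z)]=\mathbb E[z\cdot(m_\mu(z)-m_\mu(0))]\le\xi'(q)/\mu.
$$
Thus the second function is nonpositive at $\theta=0$ and nonnegative at $\theta=1$. The Poincaré–Miranda theorem gives a common zero.

### B.2 Reduction to external fields

From now on, $(q,\Delta)$ satisfies (5) up to $o(1)$. Lemma A.1 gives $1/L\le\mu\le L$ and $\mu^2\ge\xi''(q)$.

**Proposition B.1.** *For every $\varepsilon>0$, one can construct $z\sim\mathcal N(0,\xi'(q)I_N/N)$ from independent randomness and at most $n_0(\varepsilon,\xi)$ evaluations of $\nabla H$ so that the following holds. Put $m=m_\mu(z)$ and*
$$
G(h)=\max_{y\in\mathbb S}\big[H(y)+h\cdot(y-m)\big].
$$
*Then, with high probability,*
$$
z\cdot m+\Lambda(q,0)-\varepsilon\ \le\ \inf_{h\in\mathbb R^N}G(h)\ \le\ G(\mu m-z)\ \le\ z\cdot m+\Lambda(q,0)+\varepsilon.
$$

We first deduce the theorems. Let $\hat x=x_\mu(z)$. Since $U$ is affine in $y$ and $\hat x$ minimizes $U(\cdot,m)$, every $x\in\mathcal X$ satisfies
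$$
\max_yV(x,y)\ge U(x,m)+\inf G\ge U(\hat x,m)+\inf G.
$$
The first-order condition for $m$ in (3) reads
$$
U(\hat x,y)\le U(\hat x,m)+(\mu m-z)\cdot(y-m)\qquad(y\in\mathbb B).
$$
Hence $\max_yV(\hat x,y)\le U(\hat x,m)+G(\mu m-z)$.

With high probability, both $\Omega_N$ and $\max_yV(\hat x,y)$ are therefore within $\varepsilon$ of
$$
U(\hat x,m)+z\cdot m+\Lambda(q,0)=\Phi_\mu(z)+\frac\mu2|m|^2+\Lambda(q,0).
$$
Gaussian concentration gives $\Phi_\mu(z)\approx\mathbb E\Phi_\mu(z)$ and $|m|^2\approx q$. Since $\varepsilon$ is arbitrary, both theorems follow.

It remains to prove Proposition B.1. Fix a small $\eta>0$. We write $\omega$ for nonnegative quantities that depend only on $\eta$ and $\xi$ and tend to zero with $\eta$. All inequalities are asserted for large $N$.

If $q<\eta$, draw $z$ independently of $H$. Then $|m|,|z|\le\omega$ with high probability. The upper bound follows from (K1) with $u=\ell=0$. The lower bound follows from Section B.5 with $n=0$, $u=0$ and $w=0$. We therefore assume $q\ge\eta$.

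### B.3 Construction of the field

**A martingale.** Let $(z_t)_{0\le t\le q}$ have independent Gaussian increments, with $z_t\sim\mathcal N(0,\xi'(t)I_N/N)$. Define
$$
M_t(a)=\mathbb E\,m_\mu(a+z_q-z_t),\qquad\psi(t)=\mathbb E|M_t(z_t)|^2,\qquad\kappa=\frac{\mathbb E[z_q\cdot m_\mu(z_q)]}{\xi'(q)}.
$$
Each $M_t$ is $1/\mu$-Lipschitz, and $M_t(z_t)$ is a martingale. By (5), $\psi(q)=q+o(1)$ and $\kappa=\chi(q)-\Delta+o(1)$.

Gaussian integration by parts shows that $\kappa=N^{-1}\mathbb E\operatorname{div}m_\mu(z_q)$ and that, for $s\le t$,
$$
\mathbb E\big[(z_t-z_s)\cdot(M_t(z_t)-M_s(z_s))\big]=\kappa\big(\xi'(t)-\xi'(s)\big). \tag{8}
$$
The Cauchy–Schwarz and Gaussian Poincaré inequalities then give
$$
\kappa^2\big(\xi'(t)-\xi'(s)\big)\le\psi(t)-\psi(s)\le\frac{\xi'(t)-\xi'(s)}{\mu^2}\le t-s. \tag{9}
$$
In particular, $\psi(t)\ge t-o(1)$ uniformly on $[0,q]$.

**The time steps.** Set $q_0=0$ and $q_j=\psi(q_{j-1})+\eta$. Stop at the first $n$ with $q_n\ge q$. Put
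$$
\delta_j=q_j-q_{j-1},\qquad\tau_j=\xi'(q_j)-\xi'(q_{j-1}).
$$
Then $\delta_j\ge\eta/2$, so $n\le1+2/\eta$. Also $q\le q_n\le q+2\eta$. From (9) and the stopping rule,
$$
\kappa^2\tau_j\le\delta_{j+1}\quad(1\le j<n),\qquad\psi(q)-\psi(q_{n-1})\le2\eta,\qquad\kappa^2\tau_n\le L\eta. \tag{10}
$$
To prove a high-probability statement, it suffices to work along subsequences on which $n$ is constant and all these scalar parameters converge. We do so.

**The iteration.** We construct orthonormal vectors $e_1,\dots,e_n$. Let $S_j$ be the span of the first $j$, and let $P_j^\perp$ be the projection onto $S_j^\perp$. Identify $w\in\mathbb R^n$ with $\sum_iw_ie_i$, and write $w^j=\sum_{i\le j}w_ie_i$. Set
$$
\hat m=(\sqrt{\delta_1},\dots,\sqrt{\delta_n}),\qquad K_j(w,\tilde w)=\xi'(w^j\cdot\tilde w^j)-\xi'(w^{j-1}\cdot\tilde w^{j-1}).
$$
Each $K_j$ is a positive semidefinite kernel, as is seen by expanding it in monomials.

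Independently of $H$, draw $g\sim\mathcal N(0,I_N/N)$ and independent centered Gaussian processes $\theta_{ji}$, for $i\le j\le n$, with covariances $K_j/N$. Put $m^0=0$. At step $j$, define
$$
m^j=M_{q_{j-1}}(\zeta_1+\dots+\zeta_{j-1})+\sqrt\eta\,g.
$$
Let $e_j$ be the unit vector along $P_{j-1}^\perp(m^j-m^{j-1})$. If this vector vanishes, choose $e_j\perp S_{j-1}$ by a fixed rule. Then set
$$
\zeta_j(w)=P_j^\perp\big[\nabla H(w^j)-\nabla H(w^{j-1})\big]+\sum_{i\le j}\theta_{ji}(w)e_i,\qquad\zeta_j=\zeta_j(\hat m).
$$
Each step needs one new gradient, at $\hat m^j$. The other values $\zeta_j(w)$ are used only in the analysis.

**The conditional law.** Let $\mathcal F_j$ be generated by $g$, the processes $\theta_{li}$ with $l\le j$, and the restrictions of $H$ and $\nabla H$ to $S_j$. The vector $e_{j+1}$ is $\mathcal F_j$-measurable. For $w\in S_j$ and $v\perp S_j$, put
$$
R_j(w,v)=H(w+v)-H(w)-\nabla H(w)\cdot v.
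$$
We claim that, given $\mathcal F_j$, this is a centered Gaussian process with covariance
$$
N^{-1}\big[\xi(w\cdot\tilde w+v\cdot\tilde v)-\xi(w\cdot\tilde w)-\xi'(w\cdot\tilde w)\,v\cdot\tilde v\big]. \tag{11}
$$

For $j=0$, the process is $H$. Suppose the claim holds at step $j$. The law (11) is invariant under rotations of $S_j^\perp$, so we may take $e_{j+1}$ as the next basis vector. In this basis, distinct monomials of $R_j$ have conditionally independent coefficients. Passing to $\mathcal F_{j+1}$ reveals exactly the monomials of degree at most one in the coordinates orthogonal to $S_{j+1}$. The others form $R_{j+1}$, which proves the claim.

Differentiating (11) shows that the gradient term in $\zeta_{j+1}(\cdot)$ has conditional covariance $K_{j+1}P_{j+1}^\perp/N$. The $\theta$ terms supply the missing directions. Consequently, $g,\zeta_1(\cdot),\dots,\zeta_n(\cdot)$ are independent, and $\zeta_j(\cdot)$ is centered Gaussian with covariance $K_jI_N/N$.

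Define
$$
Z(w)=\sum_{j\le n}\zeta_j(w),\qquad\hat z=Z(\hat m),\qquad z=\sum_{j<n}\zeta_j+\sqrt{\frac{\xi'(q)-\xi'(q_{n-1})}{\tau_n}}\ \zeta_n.
$$
The vector $z$ has exactly the law required in Proposition B.1.

**Inner products.** The vectors $g$, $\zeta_j$, $m^j$ and $m=m_\mu(z)$ are Lipschitz functions of Gaussian variables of variance $O(1/N)$. By the Poincaré inequality, their inner products concentrate.

The increments $m^j-m^{j-1}$ are orthogonal in expectation and have expected squared norms $\delta_j\ge\eta/2$. Therefore $\sqrt{\delta_j}\,e_j\approx m^j-m^{j-1}$. Using (10), we obtain with high probability
$$
|m-\hat m|^2\le4\eta,\qquad|z-\hat z|^2\le L\eta. \tag{12}
$$

For bounded deterministic coordinates $w$, the vector $\zeta_j(w)-K_j(w,\hat m)\zeta_j/\tau_j$ is independent of $g,\zeta_1,\dots,\zeta_n$. It is therefore independent of all the $e_i$. Together with (8) and the martingale property, this gives
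$$
e_{j+1}\cdot\zeta_j(w)\approx\frac{\kappa K_j(w,\hat m)}{\sqrt{\delta_{j+1}}}\quad(j<n),\qquad e_i\cdot\zeta_j(w)\approx0\quad(i\ne j+1). \tag{13}
$$
By (11), $R_j(w^j,w_{j+1}e_{j+1})\approx0$. Hence
$$
H(w^{j+1})-H(w^j)\approx w_{j+1}\,e_{j+1}\cdot\nabla H(w^j)=w_{j+1}\,e_{j+1}\cdot\sum_{i\le j}\zeta_i(w).
$$
Summing over $j$ and using (13), we conclude that
$$
H(w)\approx w\cdot Z(w). \tag{14}
$$

### B.4 The upper bound

**Reduction to $n$ dimensions.** Define
$$
d_j(w)=\xi'(w^j\cdot\hat m)-\xi'(q_j),\qquad D_j(w)=\xi'(|w^j|^2)-2\xi'(w^j\cdot\hat m)+\xi'(q_j).
$$
Let $B(w)\in\mathbb R^n$ have coordinates
$$
B_1=0,\qquad B_{j+1}=\frac{\kappa(d_j-d_{j-1})}{\sqrt{\delta_{j+1}}}\quad(1\le j<n).
$$
By (13), the projection of $Z(w)-\hat z$ onto $S_n$ is $\approx B(w)$. Also $|Z(w)-\hat z|^2\approx D_n(w)$.

For $i<j$, Cauchy–Schwarz for the kernel $K_{i+1}+\dots+K_j$ gives
$$
(d_j-d_i)^2\le\big(\xi'(q_j)-\xi'(q_i)\big)(D_j-D_i). \tag{15}
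$$
With (10), this yields $|B|^2\le D_{n-1}\le D_n$.

Write $y=w+v$, with $w\in S_n$ and $v\perp S_n$. Since $P_n^\perp Z(w)=P_n^\perp\nabla H(w)$,
$$
H(y)-\hat z\cdot y=\big[H(w)-\hat z\cdot w\big]+(Z(w)-\hat z)\cdot v+R_n(w,v).
$$
By (14), the bracket is $\approx w\cdot B(w)$. Conditionally on $\mathcal F_n$, we maximize over $v$ using (11) and (K1) in dimension $N-n$. We do this for each $w$ in a finite net of the unit ball of $\mathbb R^n$, and use (K3) to refine the net. The result is
$$
\max_{y\in\mathbb S}\big[H(y)+(\mu\hat m-\hat z)\cdot y\big]\approx\max_{|w|\le1}\Big[\mu\,w\cdot\hat m+w\cdot B+\Lambda\big(|w|^2,D_n-|B|^2\big)\Big]. \tag{16}
$$

**An extra coordinate.** The right side of (16) is deterministic. We add one coordinate to it, so that the component of $B$ along the center depends on a single overlap. Put
$$
\delta_{n+1}=\sqrt\eta,\qquad\bar q=q_{n+1}=q_n+\sqrt\eta,\qquad\bar m=(\sqrt{\delta_1},\dots,\sqrt{\delta_{n+1}}).
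$$
For $w\in\mathbb R^{n+1}$, define $d_j$ and $D_j$ for $j\le n+1$ as before, with $\bar m$ in place of $\hat m$. Inequality (15) still holds. Let $\bar B=(B,B_{n+1})$, where
$$
B_{n+1}=\frac{\kappa(d_{n+1}-d_{n-1})}{\sqrt{\delta_{n+1}}}.
$$
Writing $r=w\cdot\bar m$, we obtain by telescoping
$$
\bar B(w)\cdot\bar m=\kappa\bar d,\qquad\bar d=\xi'(r)-\xi'(\bar q). \tag{17}
$$

Since $\kappa^2\xi''(q)\le1+o(1)$, (10) gives
$$
\kappa^2\big(\xi'(\bar q)-\xi'(q_{n-1})\big)\le L\eta+\kappa^2\xi''(\bar q)\sqrt\eta\le(1+L\sqrt\eta)\,\delta_{n+1}.
$$
By (15), there is thus $\eta'=L\sqrt\eta$ such that
$$
|\bar B(w)|^2\le D_{n+1}(w)+\eta'\qquad(|w|\le1). \tag{18}
$$

If $w_{n+1}=0$, then $D_{n+1}\ge D_n$ and $|d_{n+1}-d_n|\le L\sqrt\eta$. Also $\kappa^2(d_n-d_{n-1})^2\le L\eta$, by (10) and (15). Hence $B_{n+1}^2\le L\sqrt\eta$. Enlarging the constant in $\eta'$, we get
$$
D_n-|B|^2\le D_{n+1}+\eta'-|\bar B|^2\qquad(|w|\le1,\ w_{n+1}=0). \tag{19}
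$$

**Reduction to one dimension.** For $0\le j\le n$, let $\Pi_j$ be the orthogonal projection onto the span of $\bar m$ and the first $j$ coordinate vectors. Its range has dimension $j+1$, and $\Pi_n$ is the identity.

Fix $w$ with $|w|\le1$. For $j<n$, the vector $\Pi_{j+1}\bar B(w)$ is determined by $B_1,\dots,B_{j+1}$ and $\bar B\cdot\bar m$. By (17), these numbers depend only on $w_1,\dots,w_j$ and $r$. Replacing $w$ by $\Pi_jw$ changes none of them. Therefore, by (18),
$$
|\Pi_{j+1}\bar B(w)|^2=|\Pi_{j+1}\bar B(\Pi_jw)|^2\le D_{n+1}(\Pi_jw)+\eta'. \tag{20}
$$
Define
$$
u_j=|\Pi_jw|^2,\qquad\ell_j=\xi'(u_j)-2\xi'(r)+\xi'(\bar q)+\eta'-|\Pi_j\bar B(w)|^2,
$$
$$
E_j=\Pi_jw\cdot\Pi_j\bar B(w)+\Lambda(u_j,\ell_j).
$$
Let $a$ and $b$ be the components of $w$ and $\bar B(w)$ along a unit vector spanning the range of $\Pi_{j+1}-\Pi_j$. Then
$$
u_{j+1}=u_j+a^2,\qquad\ell_{j+1}=\ell_j-b^2+\xi'(u_{j+1})-\xi'(u_j).
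$$
Inequality (20) says precisely that $b^2\le\ell_j$. Lemma A.1(d) now gives $E_{j+1}\le E_j$.

By (19), the bracket on the right of (16) is at most $\mu r+E_n$. It is therefore at most
$$
\mu r+E_0=\mu r+\frac{\kappa r\bar d}{\bar q}+\Lambda\Big(\frac{r^2}{\bar q},\ \xi'\Big(\frac{r^2}{\bar q}\Big)-2\xi'(r)+\xi'(\bar q)-\frac{\kappa^2\bar d^2}{\bar q}+\eta'\Big).
$$
Write $r=t\sqrt{\bar q}$, with $|t|\le1$. Because $\xi'(0)=0$, the ratio $\bar d/\sqrt{\bar q}$ is a polynomial in $t$ and $\sqrt{\bar q}$. By uniform continuity, the last display is within $\omega$ of $F(t\sqrt q)$, where $F$ is the function in Lemma A.2 with $\chi(q)-\Delta$ in place of $\kappa$.

That lemma bounds the right side of (16) by $\mu q+\Lambda(q,0)+\omega$. Using (12) and $|m|^2\approx q$, we conclude that, with high probability,
$$
G(\mu m-z)\le z\cdot m+\Lambda(q,0)+\omega.
$$

### B.5 The lower bound

Along the subsequence, fix $u\in[0,1)$ with $|u-q|\le\eta$. Let $w$ be the nonnegative multiple of $\hat m$ with $|w|^2=u$. By (12), (14) and (K3), with high probability,
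$$
|w-m|\le\omega,\qquad H(w)\ge z\cdot m-\omega.
$$
Conditionally on $\mathcal F_n$, apply (K2) to $R_n(w,\cdot)$ with $k=\lceil1/\eta\rceil$. The Gram matrix of the resulting vectors $v^1,\dots,v^k$ has norm at most $1+k\eta$. Thus, for every $a\in\mathbb R^N$,
$$
\frac1k\sum_{i=1}^k(a\cdot v^i)^2\le2\eta|a|^2.
$$

The rest of the argument holds simultaneously for all $h$. Write $h=|h|e$, with $e$ a unit vector. Some index $i$ satisfies
$$
(\nabla H(w)\cdot v^i)^2+(e\cdot v^i)^2\le L\eta.
$$
The point $y'=w+v^i$ lies on $\mathbb S$, and
$$
H(y')\ge z\cdot m+\Lambda(q,0)-\omega,\qquad e\cdot y'\ge e\cdot m-\omega.
$$
Now $|e\cdot m|\le1$, and $\arccos$ is uniformly continuous. Rotating $y'$ towards $e$ by an angle at most $\omega$ therefore gives $y\in\mathbb S$ with $e\cdot y\ge e\cdot m$. By (K3),
$$
G(h)\ge H(y)\ge z\cdot m+\Lambda(q,0)-\omega.
$$
Choosing $\eta$ so that $\omega\le\varepsilon$ proves Proposition B.1, with $n_0=\lceil1+2/\eta\rceil$. ∎

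## Appendix C. Proofs for Section 3

**Proof of Corollary 3.1.** For $\mu\ge1/\chi(q)$, the right side of the equation defining $\mu(q)$ is bounded and is at least $1/\chi(q)$. Its derivative is $\xi''(q)\sigma_2(\mu)<1$. Hence $\mu(q)$ exists, is unique and is continuous in $q$. The intermediate value theorem gives $(q,\mu_*)$ in each of the two cases.

Set $\Delta=\chi(q)-\sigma_1(\mu_*)$ and $\mu=1/\chi(q)+\Delta\xi''(q)$. In the first case, $\mu=\mu_*$. In the second,
$$
\mu=\mu(1)+\big(\sigma_1(\mu(1))-\sigma_1(\mu_*)\big)\xi''(1)\le\mu_*.
$$

Let $T=W^\top W/\lambda$. Eliminating $x$ from (3) gives
$$
m_\mu(z)=(T+\tilde\mu)^{-1}(z+b),
$$
where $\tilde\mu$ is the smallest number at least $\mu$ for which this vector lies in $\mathbb B$. The Marchenko–Pastur law and rotational invariance imply $\tilde\mu\approx\mu_*$ in both cases. They also give
$$
|m_\mu(z)|^2\approx q,\qquad z\cdot m_\mu(z)\approx\sigma_1(\mu_*)\xi'(q).
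$$
Thus, conditionally on $W$, the errors in (5) tend to zero in probability. Every subsequence has a further subsequence along which they do so almost surely, and Theorem 2.1 applies there. Finally,
$$
\Phi_\mu(z)+\frac\mu2|m_\mu(z)|^2=\frac12(z+b)\cdot m_\mu(z)+\frac{\tilde\mu}2|m_\mu(z)|^2\approx\frac12\Big[(\xi'(q)+b_0^2)\sigma_1(\mu_*)+\mu_*q\Big].
$$
Substitution in (6) gives the result. ∎

**Proof of Corollary 3.2.** Take $\mathcal X=\mathbb R^N$ and $U(x,y)=x\cdot(y-m_0)$. Assumption A holds because $\max_yU(x,y)\ge(1-\sqrt q)|x|$.

In (3), $m_\mu(z)=m_0$ for every $z$. Hence $(q,\Delta)=(q,\chi(q))$ solves (5), and $\mathbb E\Phi_\mu(z)=-\mu q/2$. The result follows from (6). ∎

**Proof of Proposition 3.3.** Let $y_*$ maximize $H$ on $\Sigma$. Choosing the signs greedily, one at a time, shows that $H(y_*)\ge c_0$ with high probability, for a constant $c_0>0$.

The measure
$$
(1-\varepsilon)\delta_{y_+}+\frac\varepsilon2(\delta_{y_*}+\delta_{-y_*})
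$$
has barycenter $m_0$. Since $H$ is even and $H(y_+)\approx0$, averaging over this measure bounds the min-max value below by $c_0\varepsilon-o(1)$.

For $y\in\Sigma_\varepsilon$ and large $N$, we have $|y-m_0|^2\le2\varepsilon$. Thus $H(y-m_0)$ has variance at most $4\varepsilon^2/N$. Moreover, $\log|\Sigma_\varepsilon|\le\frac12N\varepsilon\log(6/\varepsilon)$. A union bound gives, with high probability,
$$
\max_{y\in\Sigma_\varepsilon}H(y-m_0)\le3\varepsilon\sqrt{\varepsilon\log(6/\varepsilon)}.
$$
For small $\varepsilon$, this is less than $c_0\varepsilon/4$. The proposition follows with $c=c_0/2$. ∎
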